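# Unbiased Information Criteria for Correctly Specified Singular Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near a singularity, the gap between the generalization error and the training error of the maximum likelihood estimator depends on the unknown true distribution, and the estimator may jump as the data vary. The first fact invalidates AIC, and the second invalidates Stein's estimate of the gap. We ask whether the gap can still be estimated without bias when the model contains the truth.

We show that it can for the cone model of Amari, Park and Ozeki, by an explicit formula. It also can in the Gaussian field limits of a one-unit perceptron and a two-component Gaussian mixture. The polynomial equations of a model allow the contribution of a jump to be exchanged for an ordinary statistic. For algebraic cones that are singular only at the apex, we obtain a necessary and sufficient condition in terms of geometrical optics. Every cone defined by quadratic equations has an unbiased criterion, whereas a cubic cone may have none.

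*Keywords:* Cone model; Information criterion; Maximum likelihood estimator; Incomplete family

## 1. INTRODUCTION

The criterion of Akaike (1974) adds a penalty to the training error so as to estimate the generalization error without bias, on the assumption that the model contains the true distribution. Amari, Park and Ozeki (2001) calculated both errors at the apex of a cone model and found that the correct penalty depends on the shape of the cone. They proposed such calculations as a basis for model selection. However, the correct penalty also varies with the distance of the truth from the apex on the scale $1/\sqrt n$, and this distance cannot be estimated consistently. Is there one statistic whose mean is the correct penalty at every point of the cone?

For the Bayesian predictive distribution, WAIC plays this role (Watanabe, 2010). For the maximum likelihood estimator (mle), LaMont and Wiggins (2015) and Mitchell, Allman and Rhodes (2022) calculated the penalty as a function of the truth and substituted an estimate, which in general leaves a bias. The formula of Stein (1981) solves the problem for convex models. Hansen and Sokol (2014) showed that in nonconvex models it misses the integral of a singular measure, and they left the estimation of this term open. Tibshirani (2015) and Mikkelsen and Hansen (2018) expressed the term through the jumps of the estimator.

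Since the Gaussian family is complete, no statistic estimates a nonzero term of this kind at every mean vector. Akaike's requirement is weaker, because a cone usually defines an incomplete family. The present paper shows that this difference changes the answer. A jump is harmless unless its direction satisfies all the equations of the model. Even then it is harmless if certain rays, running along the surface where the jump occurs, come to a focus. For a broad class of cones we prove that these are the only ways to remove a jump.

Two of our tools are classical. Unbiased estimators of zero were constructed from the equations of an exponential family by Wijsman (1958) and Kagan and Palamodov (1967). Transport along rays and oscillatory solutions come from geometrical optics (Lax, 1957).

Section 2 formulates the problem, and section 3 describes three models. Section 4 solves the cone model explicitly. Section 5 treats general cones in finite dimensions, and section 6 treats the perceptron and the mixture. Section 7 discusses the scope of the results.

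## 2. THE GAP BETWEEN GENERALIZATION ERROR AND TRAINING ERROR

We work in the Gaussian field framework of Hartigan (1985) and Dacunha-Castelle and Gassiat (1997). The model is a cone
$$M=\{\xi a(\omega):\ \xi\ge0,\ \omega\in\Omega\},\qquad |a(\omega)|=1,$$
with $N\le\infty$ coordinates. The set $\Omega$ is compact and semianalytic. The coordinates $a_j$ extend holomorphically to a common complex neighborhood of $\Omega$, with bounds $A_j>0$ such that $\sum A_j<\infty$. Every closed semialgebraic cone in $\mathbb R^N$ is of this form.

Let $n$ observations be drawn from $N(\mu/\sqrt n,I)$, where $\mu\in M$. Their sum divided by $\sqrt n$ is a sufficient statistic $x\sim N(\mu,I)$. The mle is $P(x)/\sqrt n$, where $P(x)$ attains
$$F(x)=\max_{\theta\in M}\left\{\theta\cdot x-\tfrac12|\theta|^2\right\}.$$
Every maximizer satisfies $|P|^2=x\cdot P=2F$. Expansion of the log likelihood gives
$$E_{gen}=E_{train}+\frac{b(\mu)}n,\qquad b(\mu)=E_\mu[(x-\mu)\cdot P(x)].\tag{2.1}$$
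For a linear model, $b=\dim M$, which gives AIC.

We call a statistic $B(x)$ an **unbiased penalty** if
$$E_\mu B=b(\mu)\qquad\text{for all }\mu\in M.$$
Adding $B/n$ to the empirical loss then gives an unbiased estimator of $E_{gen}$. When $N<\infty$, we require $B$ to be integrable under every $\mu\in\mathbb R^N$. By sufficiency, nothing is gained by using the whole sample or by randomizing.

Let $\psi$ denote the standard Gaussian density. For $N<\infty$, the function $F$ is convex and $P=\nabla F$ almost everywhere. Hence
$$b(\mu)=\int\psi(x-\mu)\,\Delta F(dx),\tag{2.2}$$
where the distributional Laplacian $\Delta F$ is a positive measure (Hansen and Sokol, 2014). Its singular part is not a statistic. We shall modify it by means of
$$\int e^{\mu\cdot x}\,p(\partial)f\,dx=p(-\mu)\int e^{\mu\cdot x}f\,dx,\tag{2.3}$$
whose right side is zero on $M$ whenever $p$ is a homogeneous polynomial vanishing on $M$.

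## 3. THREE SINGULAR MODELS

### 3.1. Cone Model

For $c>0$ and $d\ge1$, the model of Amari, Park and Ozeki (2001) is the double cone
$$M=\{(\mu_1,\mu')\in\mathbb R\times\mathbb R^{d+1}:\ |\mu'|^2=c^2\mu_1^2\}.$$
Write $x=(s,x')$ and $r=|x'|$. Then
$$F=\frac{(|s|+cr)^2}{2(1+c^2)}.\tag{3.1}$$
The mle jumps from one half of the cone to the other when $s$ changes sign.

### 3.2. Neural Networks

Consider the regression function $v\varphi(w\cdot z)$, with standard Gaussian input $z\in\mathbb R^q$, sigmoid $\varphi(t)=\operatorname{erf}(t/\sqrt2)$, and $|w|\le R$. The cone at $v=0$ is the $L^2$ closure of these functions.

The coefficient of the normalized Hermite polynomial with multi-index $\beta$ is $vk_\beta u^\beta$, where
$$u=\frac{w}{\sqrt{1+|w|^2}},\qquad k_\beta=\frac{\varphi^{(|\beta|)}(0)}{\sqrt{\beta!}}.$$
We keep only the odd degrees $|\beta|$, for which $k_\beta\ne0$. Put $u=t\omega$ with $|\omega|=1$, and absorb one factor $t$ into the amplitude. The cone consists of the points
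$$\mu_\beta=\xi\,k_\beta\,t^{|\beta|-1}\omega^\beta,\qquad \xi\ge0,\quad 0\le t\le t_0,\quad |\omega|=1,\tag{3.2}$$
where $t_0<1$. Since $|\varphi^{(j)}(0)|\le\sqrt{j!}$, the coefficients decay geometrically in $|\beta|$, uniformly on a complex neighborhood of the set of $(t,\omega)$. After normalization, the assumptions of section 2 hold.

### 3.3. Gaussian Mixtures

Consider $(1-v)\psi(z)+v\psi(z-u)$ with $|u|\le R$. The cone at $v=0$ is generated by the scores $e^{u\cdot z-|u|^2/2}-1$. It again has the form (3.2), now with all $\beta\ne0$, $k_\beta=1/\sqrt{\beta!}$ and $t_0=R$. The assumptions of section 2 hold for every $R$.

## 4. UNBIASED PENALTY FOR THE CONE MODEL

From (3.1),
$$\Delta F=\frac{1+c^2(d+1)+c\,\{2r\delta(s)+d|s|/r\}}{1+c^2}.\tag{4.1}$$
Let $p(\mu)=\mu_1^2-c^{-2}|\mu'|^2$, and put
$$Lf=\psi^{-1}p(\partial)(\psi f)=\left\{(s-\partial_s)^2-c^{-2}(x'-\nabla')^2\right\}f.$$
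By (2.3), $Lf$ has mean zero on $M$ for every $f$ of polynomial growth. Therefore
$$B=\Delta F-\frac{c}{1+c^2}Lf\tag{4.2}$$
is an unbiased penalty as soon as the delta function cancels and the remainder is integrable.

The simplest choice is $f=-re^{-|s|}$. For this choice we use
$$(s-\partial_s)^2(-e^{-|s|})=2\delta(s)-(s^2+2|s|)e^{-|s|},$$
$$(x'-\nabla')^2r=r^3-(d+3)r+d/r.$$

We can also remove the pole at $r=0$. Take $f=|s|r\chi(x)$, where $\chi$ is homogeneous of degree zero and smooth away from the origin. Let $\chi=1$ near $\{s=0\}$, $\chi=-c^2$ near $\{r=0\}$, and $\chi=0$ near $M$. Then $(\partial_s^2-c^{-2}\Delta')f$ differs from $2r\delta(s)+d|s|/r$ by a bounded function, so that $|B|\le C(1+|x|^4)$.

In a conic neighborhood of $M$, this second $B$ coincides with (4.1). There it is bounded, continuous and homogeneous of degree zero, and it equals $d+1$ on $M\setminus\{0\}$. Under $\mu\in M$, the probability of leaving that neighborhood is at most $Ce^{-\varepsilon|\mu|^2}$. We have proved the following.

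**Theorem 1.** For every $c$ and $d$, the cone model has the unbiased penalty
$$B=\frac{1}{1+c^2}\left[1+c^2(d+1)+\frac{cd|s|}r+ce^{-|s|}\left\{r(s^2+2|s|)-\frac{r^3-(d+3)r+d/r}{c^2}\right\}\right].$$
It also has an unbiased penalty each of whose moments is bounded uniformly on $M$, and which tends to the AIC value $d+1$ in mean square as $|\mu|\to\infty$ in $M$.

The term containing $e^{-|s|}$ is the correction to Stein's formula. It is appreciable only when the two halves of the cone fit almost equally well.

## 5. UNBIASED PENALTIES FOR GENERAL CONES

In this section $N<\infty$. Let $V$ be the real zero set of all polynomials vanishing on $M$. Their ideal has finitely many homogeneous generators. Fix $m\ge2$ at least as large as their degrees, and let $\mathcal I$ be the space of forms of degree $m$ vanishing on $V$. These forms define $V$. A nonzero point of $V$ is *nonsingular* if $V$ is defined near it by members of $\mathcal I$ with independent gradients.

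We use three properties of sets and functions definable in the structure $\mathbb R_{an}$ of restricted analytic functions (van den Dries and Miller, 1996). They admit finite decompositions into analytic cells. The fibers of a definable family have boundedly many components. Continuous definable functions on $\mathbb R^N$ grow at most polynomially.

### 5.1. Walls

A **wall** is a connected, oriented analytic hypersurface, however small, at every point of which the mle is not unique. Let $\rho$ be the signed distance to it, and put $\nu=\nabla\rho$ and $H=D^2\rho$. We need two facts.

**(W1)** The singular part of each measure $\partial_j^2F$ is carried by finitely many definable walls and has a density with respect to area.

**(W2)** At almost every point of a wall there are exactly two maximizers $P_\pm$. Their difference is normal to the wall, and $\Delta F$ has area density $|P_+-P_-|$ there.

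To see this, decompose $\mathbb R^N$ into cells on each of which the restriction of $F$ is analytic and the maximizer is either always or never unique. The gradient of $F$ has locally bounded variation. Its derivative therefore gives no mass to sets of zero $(N-1)$-dimensional measure, and on a hypersurface it equals the jump (Ambrosio, Fusco and Pallara, 2000, Lemma 3.76 and Theorem 3.77). The subdifferential of $F$ is the convex hull of the maximizers, which lie on a sphere. Wherever the restriction of $F$ to a wall is differentiable, this hull is a segment normal to the wall, and its endpoints are the one-sided gradients. This gives (W1) and (W2).

Since $x\cdot P_+=x\cdot P_-$, we have $x\cdot\nu=0$ on a wall. Differentiation gives $Hx=0$.

A hypersurface is **characteristic** if all its normals belong to $V$. In this case $p(\nabla\rho)=0$ near it for every $p\in\mathcal I$. Euler's identity and differentiation show that the field $X=\nabla p(\nu)$ satisfies
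$$X\cdot\nu=0,\qquad HX=0,\qquad DX=D^2p(\nu)H,\qquad \nu^TDX=0.\tag{5.1}$$
Thus the integral curves of $X$ are straight rays lying in the hypersurface.

We call a point **focusing** if
$$\det\left(I+D^2p(\nu)H\right)=0\qquad\text{for some }p\in\mathcal I.\tag{5.2}$$
This means that the ray map $x\mapsto x+X(x)$ degenerates there. A characteristic wall with no focusing point is called **blocking**. A flat characteristic wall is an example.

### 5.2. Removal of Jumps

Put
$$\alpha_j=\frac{A_j}{2\sum_iA_i},\qquad W(x)=\exp\Big(\tfrac12\sum\alpha_jx_j^2\Big),\qquad \|\sigma\|=\int W\,d|\sigma|.$$
Let $\mathcal D$ be the span of the functions $p(\partial)f$ with $p\in\mathcal I$ and $f\in C_c^\infty$, and let $\kappa_\varepsilon$ be a standard mollifier. For a compactly supported signed measure $\sigma$, define
$$[\sigma]=\limsup_{\varepsilon,\varepsilon'\to0}\ \operatorname{dist}(\sigma*\kappa_\varepsilon-\sigma*\kappa_{\varepsilon'},\ \mathcal D),$$
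where the distance is taken in the norm $\|\cdot\|$.

This is a seminorm, and $[\sigma]\le2\|\sigma\|$. It vanishes on integrable functions, and on measures $p(\partial)f$ where $p\in\mathcal I$ and $f$ is a compactly supported distribution. We call $\sigma$ *removable* if $[\sigma]=0$.

If $\sigma$ is removable, then $\sigma*\kappa_\varepsilon$ converges in the Banach space $L^1(W\,dx)/\overline{\mathcal D}$. By (2.3) and the bound $e^{\mu\cdot x}\le C_\mu W(x)$, a suitable representative $g$ of the limit satisfies
$$\|g\|\le2\|\sigma\|,\qquad \int e^{\mu\cdot x}g\,dx=\int e^{\mu\cdot x}d\sigma\quad(\mu\in V).\tag{5.3}$$

**Lemma 1.** Let $\sigma$ be a compactly supported measure having an area density on an analytic hypersurface. It is removable in each of the following cases.

(a) $\nu\notin V$ almost everywhere with respect to $|\sigma|$.

(b) The hypersurface is characteristic, and $|\sigma|$-almost every point is focusing.

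*Proof.* For smooth $g$ with small support, Leibniz's rule gives
$$p(\partial)\{g\,\Theta(\rho)\}=g\,p(\nu)\,\Theta^{(m)}(\rho)+\left(X\cdot\nabla g+\tfrac12g\operatorname{div}X\right)\Theta^{(m-1)}(\rho)+\cdots,\tag{5.4}$$
where the omitted terms are smooth multiples of lower derivatives of $\Theta$.

(a) Take $\Theta(\rho)=\rho_+^{m-1}/(m-1)!$. All terms but the first are bounded functions, so $gp(\nu)\delta(\rho)$ is removable. Finite sums of such measures approximate $\sigma$ in norm.

(b) Now the first term vanishes. Take $\Theta(\rho)=\rho_+^{m-2}/(m-2)!$ and integrate by parts, using $X\cdot\nu=0$. We find that, on any characteristic hypersurface, the measure
$$u\longmapsto\int\left(X\cdot\nabla u+\tfrac12u\operatorname{div}X\right)g\,dA\tag{5.5}$$
is removable.

Let $x_0$ be focusing, and put $\Gamma_s(x)=x+sX(x)$ and $J_s=\det(I+sDX)$. Scale $p$ so that the first positive zero of $s\mapsto J_s(x_0)$ is $s=1$. Fix $t<1$. On a small neighborhood $O$ of $x_0$ in the hypersurface, all the maps $\Gamma_s$ with $0\le s\le t$ are embeddings.

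By (5.1), the normal of $\Gamma_s(O)$ at $\Gamma_s(x)$ is $\nu(x)$. Hence $\Gamma_s(O)$ is characteristic, and its field $X$ satisfies $X\circ\Gamma_s=X$. For $s'$ near $s$, the map $\Gamma_{s'}\Gamma_s^{-1}$ is the flow of this field on any given compact subset of $\Gamma_s(O)$. Liouville's formula gives
$$\partial_s\log J_s=(\operatorname{div}X)\circ\Gamma_s.$$

Let $\sigma_0$ have a smooth density with compact support in $O$, and let $\sigma_s$ be the image of $J_s^{1/2}\sigma_0$ under $\Gamma_s$. Then
$$\frac d{ds}\int u\,d\sigma_s=\int\left(X\cdot\nabla u+\tfrac12u\operatorname{div}X\right)d\sigma_s.$$
Integration over finitely many short intervals writes $\sigma_t-\sigma_0$ as a sum of measures (5.5). Therefore
$$[\sigma_0]=[\sigma_t]\le2\sup_O\left\{J_t^{1/2}\,W\circ\Gamma_t\right\}\|\sigma_0\|.$$

Given $\eta>0$, we make the factor in front of $\|\sigma_0\|$ smaller than $\eta$ by taking $t$ near 1 and then $O$ small. The bound extends by approximation to all integrable densities on $O$. Split $\sigma$ into countably many disjoint pieces, each carried by such a neighborhood. This gives $[\sigma]\le\eta\|\sigma\|$, and $\eta$ is arbitrary. ∎

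Suppose now that no wall is blocking, and consider one of the walls in (W1). If it is not characteristic, some analytic function $p(\nu)$ is nonzero almost everywhere on it. If it is characteristic, its non-focusing points form a definable set without interior, hence a null set. Lemma 1 applies in both cases.

Let $\chi_l\ge0$ be a partition of unity with compact supports. Each $\chi_l\psi\Delta F$ is removable, and
$$\sum_l\|\chi_l\psi\Delta F\|=\int F\,\Delta(W\psi)\,dx<\infty.$$
Take the corresponding functions $g_l$ from (5.3). By (2.2), the statistic $B=\psi^{-1}\sum_lg_l$ is an unbiased penalty.

### 5.3. Obstructions

**Lemma 2.** There is no unbiased penalty in either of the following cases.

(a) The normals of some wall lie in one linear subspace contained in $V$.

(b) Some normal of a blocking wall is a nonsingular point of $V$.

*Proof.* Suppose that $B$ exists, and put $\tau=\psi(\Delta F-B\,dx)$. This measure has all exponential moments. Its Laplace transform is entire and vanishes on the cone $M$. Each homogeneous term of its Taylor series therefore vanishes on $M$, and hence on $V$. Thus
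$$\int e^{i\theta\cdot x}d\tau=0\qquad(\theta\in V).\tag{5.6}$$

(a) By (5.6), the orthogonal projection of $\tau$ to the subspace is zero. Hence the projection of $\psi\Delta F$ is absolutely continuous. The projection map, restricted to the wall, is nowhere a submersion, since the range of its derivative is orthogonal to $\nu$. The image of the wall is therefore a null set by Sard's theorem. It has positive mass by (W2), a contradiction.

(b) We shall superpose the waves in (5.6) so that they concentrate on the wall and its rays.

*Coordinates.* Let $\nu(x_0)$ be nonsingular. Choose orthonormal coordinates in which $\nu(x_0)=e_1$ and the tangent space of $V$ at $e_1$ is $\mathbb R^k\times\{0\}$. Near $e_1$, the set $V$ is a graph $\{(\eta,G(\eta))\}$, with $G$ analytic and homogeneous of degree one. Write $x=x_0+(z,t)$ with $t\in\mathbb R^{N-k}$, and put $G_t=t\cdot G$.

Near $x_0$, the wall is the zero set of a function $h=z_1-h_0(z_2,\dots,z_k,t)$. Every value of $\nabla h$ is a positive multiple of a normal of the wall, so $\partial_th=G(\partial_zh)$. Put
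$$f(y)=h(y,0),\qquad \Gamma(y,t)=\big(y-\nabla G_t(\nabla f(y)),\ t\big).$$
The method of characteristics gives $h(\Gamma(y,t))=f(y)$ for small $(y,t)$. The Jacobian of $\Gamma$ is
$$J(y,t)=\det\left(I-D^2G_t(\nabla f(y))\,D^2f(y)\right).$$

*Absence of foci.* We claim that $J(y,t)>0$ for all $y$ in a small closed ball $K$ about 0 and for **all** $t$. Since $J$ does not depend on $y_1$, we may assume that $(y,0)$ lies on the wall.

Fix $t$, and put $Q(\eta,\zeta)=t\cdot\zeta-G_t(\eta)$ and $Z=\nabla Q(\nabla h)$. Then $J=\det(I+DZ)$ at $(y,0)$. By homogeneity, $DZ$ takes values in the tangent space of the wall, so the determinant can be computed on that space.

Since $Q$ vanishes on $V$ near $e_1$, we have $\nabla Q=\sum c_i\nabla p_i$ there, with smooth $c_i$ and $p_i\in\mathcal I$. On the wall $Z=\nabla Q(\nu)$. Hence, on its tangent space,
$$DZ=D^2p(\nu)H+\sum_i\nabla p_i(\nu)\,(H\nabla c_i)^T,$$
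where $p=\sum c_ip_i$ with the coefficients frozen at the point. Both terms vanish on $\ker H$, and by (5.1) the second takes values in $\ker H$. The second term thus does not affect the determinant. So $J$ is a determinant of the form (5.2), and it is nonzero. The claim follows from $J(y,0)=1$.

*Concentrating waves.* Take a smooth $\chi\ge0$ supported in $K$, with $\chi(0)>0$. Take a smooth $\tilde\chi$ equal to 1 near $\nabla f(K)$ and supported in a closed ball $K'$ within the domain of $G$. For $\lambda\ge1$, put
$$U_\lambda(x)=\Big(\frac\lambda{2\pi}\Big)^k\iint e^{i\lambda\Phi}\chi(y)\tilde\chi(\eta)\,dy\,d\eta,$$
$$\Phi=(z-y)\cdot\eta+G_t(\eta)+f(y).$$
By (5.6), $\int U_\lambda\,d\tau=0$.

The critical points of $\Phi$ in $(y,\eta)$ are given by $\eta=\nabla f(y)$ and $\Gamma(y,t)=(z,t)$. At such a point, $\Phi=f(y)$ and $|\det D^2\Phi|=J(y,t)$. The Hessian has signature zero. Indeed, it remains nonsingular as $t$ is scaled to zero, and then it has an isotropic subspace of dimension $k$. Stationary phase (Hörmander, 1983, section 7.7) gives, for each fixed $x$,
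$$U_\lambda(x)=\sum_{y\in K:\ \Gamma(y,t)=(z,t)}\chi(y)J(y,t)^{-1/2}e^{i\lambda f(y)}+o(1).\tag{5.7}$$

*A uniform bound.* The function
$$\delta_0(x)=\min_{K\times K'}\left\{|\nabla\Phi|+|\det D^2\Phi|\right\}$$
is positive, continuous and definable, so $1/\delta_0$ grows at most polynomially. Each derivative of $\Phi$ is $O(1+|x|)$.

The operator $(1+\lambda|\nabla\Phi|^2)^{-1}(1-i\nabla\Phi\cdot\nabla)$ fixes $e^{i\lambda\Phi}$. Each integration by parts with it gains a factor $(1+\lambda|\nabla\Phi|^2)^{-1/2}$, at the cost of a polynomial in the derivatives of $\Phi$. After $2k+1$ steps,
$$|U_\lambda(x)|\le C(1+|x|)^C\,\lambda^k\iint_{K\times K'}(1+\lambda|\nabla\Phi|^2)^{-k-1/2}\,dy\,d\eta.$$

Where $|\nabla\Phi|\ge\delta_0/2$, the integrand is at most $(\lambda\delta_0^2/4)^{-k}$. Elsewhere $|\det D^2\Phi|\ge\delta_0/2$, and we use $\nabla\Phi\in\mathbb R^{2k}$ as the variable of integration. Its nondegenerate preimages are isolated, so their number is bounded uniformly by definability. This part of the integral is at most $C\delta_0^{-1}\lambda^{-k}$. Hence $|U_\lambda|$ is bounded by a polynomial in $|x|$ that does not depend on $\lambda$.

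*Conclusion.* Average $U_\lambda$ over $\Lambda\le\lambda\le2\Lambda$ and let $\Lambda\to\infty$. The pointwise limit $u$ consists of the terms of (5.7) with $f(y)=0$. Dominated convergence gives $\int u\,d\tau=0$.

On the other hand, $u\ge0$, and $u>0$ on the wall near $x_0$. It vanishes outside the Lebesgue null set $x_0+\Gamma(\{f=0\}\times\mathbb R^{N-k})$. Thus $\int u\,d\tau=\int u\psi\,d(\Delta F)>0$ by (W2), a contradiction. ∎

### 5.4. The Condition for Existence

We can now collect the results.

**Theorem 2.** A cone with no blocking wall has an unbiased penalty. Moreover:

1. If every nonzero point of $V$ is nonsingular, an unbiased penalty exists if and only if no wall is blocking.
2. If $V$ is a finite union of linear subspaces, one exists if and only if no wall is characteristic.
3. If $\dim V\le2$, one exists if and only if no flat wall is characteristic.

*Proof.* The first assertion was proved in section 5.2, and Lemma 2(b) completes case 1. In case 2, some open piece of any characteristic wall has its normals in a single subspace, so Lemma 2(a) applies.

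In case 3, Lemma 2(a) applies to a flat characteristic wall. It remains to show that a characteristic wall with $H\not\equiv0$ has a focusing point. Outside finitely many lines, $V$ is nonsingular of dimension two (Bochnak, Coste and Roy, 1998, section 3.3). We can therefore choose $x_0$ with $H(x_0)\ne0$ and with $\nu(x_0)$ outside those lines.

The tangent plane of $V$ at $\nu(x_0)$ is spanned by $\nu(x_0)$ and the range of $H(x_0)$. Both are orthogonal to $x_0$. Hence $X(x_0)=-x_0$ for some $p\in\mathcal I$. Differentiating the identity $H(x)(x+X(x))=0$ along the wall at $x_0$ gives $H(I+DX)=0$. Since $H\ne0$, the matrix $I+DX$ is singular. ∎

**Corollary 1.**

1. The common zero set of any family of quadratic forms has an unbiased penalty.
2. The cubic cone $\mu_2^2\mu_3=\mu_1(\mu_1^2+\mu_3^2)$ has none.
3. The union of $l\ge2$ equally spaced lines through the origin of the plane has one if and only if $l$ is even.
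4. For $1\le l<N$, the set of vectors with at most $l$ nonzero coordinates has one if and only if $l=1$.

*Proof.* In case 1, $M=V$. If $P_+-P_-\in V$, each of the quadratic forms vanishes on the span of $P_+$ and $P_-$. Their midpoint then belongs to $M$ and has larger likelihood, which is impossible. So no wall is characteristic.

In case 2, the plane $x_2=0$ meets the cone only in the third axis, which contains no maximizer for $x$ near $e_1$. By reflection symmetry, the plane is a wall near $e_1$. Its normal line lies in the cone, and Lemma 2(a) applies.

In case 3, the lines have angles $j\pi/l$, and the normals of the walls have angles $(2j+1+l)\pi/(2l)$. In case 4, the normals are proportional to $e_i\pm e_j$. Both assertions follow from case 2 of the theorem. ∎

Focusing has a real effect. Three equally spaced lines have no unbiased penalty. Rotating them about a bisector gives the cone model with $d=1$ and $c=1/\sqrt3$, together with the plane $\mu_1=0$. Every wall of this model is still characteristic. But the walls are now circular cones, whose rays meet at the apex, and an unbiased penalty exists.

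## 6. UNBIASED PENALTIES FOR NEURAL NETWORKS AND GAUSSIAN MIXTURES

We return to the cones (3.2), which have infinitely many coordinates. We first find equations that no jump satisfies.

Let $e=2$ for the perceptron and $e=1$ for the mixture. Let $T(\mu)$ be the matrix with entries $\mu_{\beta+\beta'}/k_{\beta+\beta'}$, where $|\beta|\in\{1,1+e\}$ and $|\beta'|\in\{0,e\}$. Put $C(u)=(u^{\beta'})_{\beta'}$, whose first entry is 1. Apart from repeated rows, we have on $M$
$$T(\mu)=\xi\,\{\omega\otimes C(u)\}\,C(u)^T.$$
Thus the $2\times2$ minors of $T$ vanish on $M$. In this section $\mathcal I$ denotes their span.

Let $P\ne P'$ be maximizers for the same $x$, with parameters $u$ and $u'$. They have equal norms, so both are nonzero. Suppose that $C(u)=C(u')$. If $u\ne0$, they lie on a common ray or line contained in $M$. If $u=0$, they lie in the subspace of degree one, which is also contained in $M$. In either case their midpoint would have larger likelihood.

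Hence $C(u)\ne C(u')$, and these two vectors are linearly independent. So are $\omega\otimes C(u)$ and $\omega'\otimes C(u')$. Therefore $T(P-P')$ has rank two, and
$$p(P-P')\ne0\qquad\text{for some }p\in\mathcal I.\tag{6.1}$$

We now reduce to finite dimensions by conditioning. Let $\gamma$ be the standard Gaussian product measure, and define $W$ as before. The measure $W\gamma$ is a finite multiple of a Gaussian product measure with variances at most 2. For $\mu\in M$ we have $\sum\mu_j^2/\alpha_j<\infty$, so the likelihood ratio is at most $C_\mu W$. The statistics with mean zero throughout $M$ thus form a closed subspace $\mathcal N$ of $L^1(W\gamma)$. Also,
$$|P_j|\le A_j\sum_iA_i|x_i|,\tag{6.2}$$
so that $b=\sum_jb_j$, where $b_j(\mu)=E_\mu[(x_j-\mu_j)P_j]$.

Fix $j$ and write $x=(x',y)$, where the finite block $x'$ contains $x_j$ and all the coordinates used by $T$. For almost every $y$, the function $F(\cdot,y)$ is convex and definable, since the remaining series $\sum a_i(\omega)y_i$ is analytic. The argument for (W1) and (W2) applies to it, with the maximizers replaced by their first blocks. By (6.1) and Lemma 1(a), each measure
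$$\sigma_{l,y}=\chi_l\,\psi\,\partial_j^2F(\cdot,y)$$
is removable. Integration by parts and (6.2) give
$$\sum_l\int\|\sigma_{l,y}\|\,W(y)\,\gamma(dy)=(1-\alpha_j)\int x_jP_jW\,d\gamma\le CA_j,\tag{6.3}$$
with $C$ independent of $j$.

Fix $l$, and put $B_\varepsilon(x',y)=(\sigma_{l,y}*\kappa_\varepsilon)(x')/\psi(x')$. For each $y$ we can measurably choose an almost nearest point from a countable dense subset of $\mathcal D$. With (2.3), this gives
$$\operatorname{dist}(B_\varepsilon-B_{\varepsilon'},\mathcal N)\le\int\operatorname{dist}(\sigma_{l,y}*\kappa_\varepsilon-\sigma_{l,y}*\kappa_{\varepsilon'},\mathcal D)\,W(y)\,\gamma(dy).$$
The distance under the integral tends to zero and is at most $C_{j,l}\|\sigma_{l,y}\|$. By dominated convergence, $B_\varepsilon$ converges in $L^1(W\gamma)/\mathcal N$.

Choose a representative $B_{j,l}$ of the limit whose norm is at most twice the $l$th term of (6.3). For $\mu\in M$,
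$$E_\mu B_{j,l}=\lim_{\varepsilon\to0}E_\mu B_\varepsilon=E_\mu\int\chi_l(x')\,\psi(x'-\mu')\,\partial_j^2F(dx',y),$$
where $\mu'$ is the first block of $\mu$. The sum over $l$ is $b_j(\mu)$. By (6.3), the series $B=\sum_{j,l}B_{j,l}$ converges in $L^1(W\gamma)$, and its mean is $b(\mu)$. This proves our last result.

**Theorem 3.** The Gaussian field models of the perceptron in section 3.2 and of the mixture in section 3.3 have unbiased penalties, in every dimension $q$ and for every bound $R$.

## 7. CONCLUSIONS AND DISCUSSIONS

We have shown that neither a singularity nor a discontinuous mle rules out an exactly unbiased information criterion. Its existence is governed by the relation between the jumps of the mle and the equations of the model. The three kinds of model considered by Amari, Park and Ozeki (2001) all have such a criterion, in the forms given in section 3.

Correct specification is essential. The lemmas of section 5 do not use the inclusion $M\subset V$, so they also apply when unbiasedness is required on another cone and $V$ is its algebraic closure. For the cone model, Lemma 2(a) applied to the wall $s=0$ shows that no penalty is unbiased along the axis.

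The results have three limitations. Theorems 2 and 3 give integrable penalties, and we have bounded the variance only for the cone model. Theorem 3 concerns the Gaussian field itself, and we have not treated the convergence of finite-sample errors to it. Finally, outside the three cases of Theorem 2, we have not decided whether a blocking wall prevents unbiased estimation when all its normals are singular points of $V$.

## REFERENCES

Akaike, H. (1974). A new look at the statistical model identification, *IEEE Transactions on Automatic Control*, **19**, 716-723.

Amari, S., Park, H. and Ozeki, T. (2001). Statistical inference in non-identifiable and singular statistical models, *Journal of the Korean Statistical Society*, **30**, 179-192.

Ambrosio, L., Fusco, N. and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*, Springer.

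Dacunha-Castelle, D. and Gassiat, E. (1997). Testing in locally conic models, and application to mixture models, *ESAIM: Probability and Statistics*, **1**, 285-317.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures, *Duke Mathematical Journal*, **84**, 497-540.

Hansen, N. R. and Sokol, A. (2014). Degrees of freedom for nonlinear least squares estimation, arXiv:1402.2997.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures, *Proceedings of the Berkeley Conference in Honor of J. Neyman and J. Kiefer*, **2**, 807-810.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*, Springer.

Kagan, A. M. and Palamodov, V. P. (1967). Incomplete exponential families and unbiased minimum variance estimates I, *Teoriya Veroyatnostei i ee Primeneniya*, **12**, 39-50.

LaMont, C. H. and Wiggins, P. A. (2015). Information-based inference for singular models and finite sample sizes: A frequentist information criterion, arXiv:1506.05855.

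Lax, P. D. (1957). Asymptotic solutions of oscillatory initial value problems, *Duke Mathematical Journal*, **24**, 627-646.

Mikkelsen, F. R. and Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **54**, 819-841.

Mitchell, J. D., Allman, E. S. and Rhodes, J. A. (2022). A generalized AIC for models with singularities and boundaries, arXiv:2211.04136.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution, *Annals of Statistics*, **9**, 1135-1151.

Tibshirani, R. J. (2015). Degrees of freedom and model search, *Statistica Sinica*, **25**, 1265-1296.

Watanabe, S. (2010). Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory, *Journal of Machine Learning Research*, **11**, 3571-3594.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests, *Annals of Mathematical Statistics*, **29**, 1028-1045.
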